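\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[margin=25mm]{geometry}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Diagonal Scaled Proximal Mappings of Sorted Penalties\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the subproblem of proximal diagonal Newton methods when the penalty is a sum of arbitrary univariate functions of the sorted magnitudes of the variables.
The ordinary proximal mapping of such a penalty is computed by sorting the input, but a diagonal metric makes the order of the output unknown.
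We show that the search over orders is equivalent to a separable problem with order constraints on a triangular array.
This gives an exact polynomial-time algorithm for all piecewise linear sorted penalties, including the sorted $\ell_1$ penalty with arbitrary weights, and an approximation scheme for all nondecreasing ones that needs only one minimum cut.
In contrast, the problem is strongly NP-hard for block diagonal metrics with blocks of size two, however close they are to the identity.
\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the global solution of the problem
\begin{align}\label{problem:prox}
\underset{y\in\R^n}{\mbox{minimize}} \quad F(y)\coloneqq g(y)+\frac{1}{2}\|y-x\|_D^2,\qquad g(y)=\sum_{k=1}^n\psi_k\big(|y|^\downarrow_k\big),
\end{align}
where $x\in\R^n$, $D$ is a positive definite diagonal matrix, $|y|^\downarrow_k$ is the $k$-th largest of $|y_1|,\ldots,|y_n|$, and $\psi_k:[0,\infty)\to(-\infty,\infty]$.
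We call $g$ a sorted penalty and assume that it is proper.
The solution set of \eqref{problem:prox} is the scaled proximal mapping $\prox_g^D(x)$.
The choice $\psi_k(r)=w_kr$ gives the sorted $\ell_1$ penalty.
It is the convex SLOPE penalty \cite{bogdan,zeng} if $w_1\ge\cdots\ge w_n\ge0$, and the trimmed $\ell_1$ norm if $w=(0,\ldots,0,1,\ldots,1)$.
Cardinality constraints, the capped $\ell_1$ norm, and sorted concave penalties \cite{feng} also have this form.

Yagishita and Nakayama \cite{yagishita} introduced the proximal diagonal Newton method (PDNM), which minimizes $f+g$ by using the diagonal part of $\nabla^2f$ as the metric.
For a sorted penalty, every trial point of the PDNM is a solution of \eqref{problem:prox}, and its global optimality is used in the convergence analysis.
They found that \eqref{problem:prox} has an explicit solution for the trimmed $\ell_1$ norm, which is neither convex nor separable.
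We ask whether this is peculiar to the trimmed $\ell_1$ norm or whether sorted penalties in general remain tractable under diagonal metrics.

The usual argument does not answer this question.
If $D$ is a multiple of the identity, some solution has its magnitudes in the same order as those of $x$, so only one order has to be considered.
For a diagonal metric, this fails even for the $\ell_1$ norm: with $g=2\|\cdot\|_1$ and diagonal elements $1$ and $4$, the point $x=(4,3)$ is mapped to $(2,2.5)$.
The order must therefore be optimized together with the values.
To our knowledge, no polynomial-time algorithm has been given even for the trimmed version of SLOPE, whose weights are zero for the $K$ largest magnitudes and decreasing afterwards.

We show that sorted penalties do remain tractable.
The main tool is an identity that expresses the cost of the best order as the minimum of a separable function over interlacing arrays (Theorem \ref{thm:formula}).
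It has three consequences.
First, $F$ becomes submodular once it is minimized over signs and orders and regarded as a function of the sorted magnitudes, whatever the $\psi_k$ are.
Second, \eqref{problem:prox} can be solved on any finite grid by one minimum cut (Theorem \ref{thm:cut}).
Third, \eqref{problem:prox} can be solved exactly in polynomial time for all piecewise linear $\psi_k$, and for piecewise quadratic $\psi_k$ under a step size condition (Theorem \ref{thm:exact}).
We also show that, unless $\mathrm{P}=\mathrm{NP}$, the last result does not extend to nearly diagonal metrics (Theorem \ref{thm:hard}).

After reviewing earlier work and fixing notation below, we prove the identity and the reduction to minimum cuts in Section \ref{sec:formula}.
Section \ref{sec:exact} presents the exact algorithm, and Section \ref{sec:hard} contains the hardness results.
Section \ref{sec:conclusion} lists the remaining questions, and a counting lemma is proved in the appendix.

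\subsection{Related works}
For scalar metrics, the proximal mapping of SLOPE is obtained by sorting and isotonic regression \cite{bogdan,zeng}.
Huang et al.\ \cite{huang} treated weights in the opposite order, and Gagneux et al.\ \cite{gagneux} treated sorted concave penalties.
All of these methods rely on the preservation of order.

Diagonal scaled proximal mappings are needed in the PDNM, in the diagonal Barzilai--Borwein method \cite{park}, and as subroutines for low-rank modifications of diagonal metrics \cite{becker,li}.
Li and Yuan \cite{li} recommend a scalar specialization of their method for nonseparable penalties.
For the sorted $\ell_1$ penalty with a diagonal metric, two cases are accessible by existing techniques.
With nonnegative nonincreasing weights, the problem is convex and the penalty comes from a Lov\'asz extension \cite{bach2013}.
With nondecreasing weights, $g$ is a minimum of separable functions, and exchanging the two minimizations as in \cite[Proposition 3.2]{yagishita} gives an assignment problem.
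Neither argument applies to nonmonotone weights.

The arrays in our identity are the classical Gelfand--Tsetlin patterns \cite{gelfand}.
The reduction of discretized separable problems with order constraints to minimum cuts is also known \cite{picard,ishikawa}.
Bach \cite{bach2018} applied it to nonconvex isotonic regression and observed that the discretization error is of second order for smooth objectives; Lemma \ref{lem:rounding} is a version of this observation.
The monotone choice of minimizers in Lemma \ref{lem:cover} follows Topkis \cite{topkis}.
Our contributions are the identity that brings \eqref{problem:prox} within reach of these tools and the counting argument that turns discretization into an exact polynomial-time method.

\subsection{Notation and Preliminaries}
We write $[n]\coloneqq\{1,\ldots,n\}$, $(\xi)_+\coloneqq\max\{\xi,0\}$, and $\|y\|_A^2\coloneqq y^\top Ay$, and use the conventions $\sign(0)=1$ and $\min\emptyset=\infty$.
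The distance from $r$ to a set $G$ is $\dist(r,G)$.
Inequalities between vectors, the minimum $s\wedge t$, and the maximum $s\vee t$ are componentwise.
The vector $t_{-k}$ is obtained by deleting the $k$-th element of $t$.
Let $S_n$ be the set of permutations of $[n]$, and let $\K_n\coloneqq\{t\in\R^n\mid t_1\ge\cdots\ge t_n\}$.
A function $T$ is submodular on $\K_n$ if
\begin{align*}
T(s\wedge t)+T(s\vee t)\le T(s)+T(t)
\end{align*}
for all $s,t\in\K_n$.

Since $g$ is invariant under permutations, we number the coordinates so that the diagonal elements of $D$ satisfy $0<d_1\le\cdots\le d_n$.
We set $\psi_k(r)=\infty$ for $r<0$ and define
\begin{gather*}
q_i(r)\coloneqq\frac{d_i}{2}(r-|x_i|)^2,\qquad T_\pi(t)\coloneqq\sum_{k=1}^nq_{\pi(k)}(t_k),\\
T(t)\coloneqq\min_{\pi\in S_n}T_\pi(t),\qquad \Phi(t)\coloneqq T(t)+\sum_{k=1}^n\psi_k(t_k).
\end{gather*}
A permutation $\pi$ is said to be optimal at $t$ if $T_\pi(t)=T(t)$.
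The next lemma reduces \eqref{problem:prox} to the minimization of $\Phi$ over $\K_n$.

\begin{lemma}\label{lem:reduction}
It holds that $F(y)\ge\Phi(|y|^\downarrow)$ for all $y\in\R^n$.
Conversely, let $t\in\K_n$ be nonnegative and $\pi$ be optimal at $t$.
Then the vector $y$ defined by $y_{\pi(k)}=\sign(x_{\pi(k)})t_k$ satisfies $F(y)=\Phi(t)$.
\end{lemma}

\begin{proof}
The value $g(y)$ depends only on $|y|^\downarrow$, and $\frac{d_i}{2}(y_i-x_i)^2\ge q_i(|y_i|)$ with equality when $x_iy_i\ge0$.
Both claims now follow from the definition of $T$.
\end{proof}

Running times refer to the Turing model with rational input.
We use three standard facts.
The linear assignment problem can be solved in polynomial time \cite{kuhn}, so $y$ can be recovered from $t$ in Lemma \ref{lem:reduction}.
Convex quadratic programs can be solved exactly in polynomial time \cite{kozlov}.
Finally, call a set of nodes of a directed graph closed if no arc leaves it.
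For arbitrary node weights, a closed set of minimum weight can be found by one minimum cut computation in a network whose size is linear in that of the graph \cite{picard}.

\section{Interlacing Formula}\label{sec:formula}
This section removes the permutation from the definition of $T$.
We say that $s\in\R^{j-1}$ interlaces $t\in\R^j$, and write $s\lhd t$, if
\begin{align*}
t_1\ge s_1\ge t_2\ge\cdots\ge s_{j-1}\ge t_j.
\end{align*}
For $t\in\K_n$, let $\mathcal{Z}(t)$ be the set of arrays $z=(z^1,\ldots,z^n)$ with $z^j\in\R^j$ and $z^1\lhd z^2\lhd\cdots\lhd z^n=t$.
We begin with a property of concave functions.

\begin{lemma}\label{lem:concave}
Let $t\in\R^j$, $s\lhd t$, and $\chi_1,\ldots,\chi_{j-1}:\R\to\R$ be concave.
Then there exists an injection $\iota:[j-1]\to[j]$ such that $\chi_k(t_{\iota(k)})\le\chi_k(s_k)$ for all $k$.
\end{lemma}

\begin{proof}
Let $A$ be the set of $k$ such that $\chi_k\le\chi_k(s_k)$ on $[s_k,\infty)$, and let $B\coloneqq[j-1]\setminus A$.
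A concave function cannot exceed its value at a point on both sides of that point, so $\chi_k\le\chi_k(s_k)$ on $(-\infty,s_k]$ for $k\in B$.

If $k$ is the $a$-th smallest element of $A$, we set $\iota(k)=a$.
Since $a\le k$, we have $t_{\iota(k)}\ge t_k\ge s_k$.
If $k$ is the $b$-th largest element of $B$, we set $\iota(k)=j+1-b$.
Since $k\le j-b$, we have $t_{\iota(k)}\le t_{k+1}\le s_k$.
The required inequality holds in both cases.
The map $\iota$ sends $A$ bijectively to $\{1,\ldots,|A|\}$ and $B$ bijectively to $\{|A|+2,\ldots,j\}$, so it is injective.
\end{proof}

The following identity is the basis of our algorithms.

\begin{theorem}\label{thm:formula}
For any $t\in\K_n$, it holds that
\begin{align}\label{eq:formula}
T(t)=\min_{z\in\mathcal{Z}(t)}W(z),\qquad W(z)\coloneqq\sum_{k=1}^nq_n(z^n_k)+\sum_{j=1}^{n-1}\sum_{k=1}^j(q_j-q_{j+1})(z^j_k).
\end{align}
\end{theorem}

\begin{proof}
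For $u\in\R^j$, let $T^j(u)\coloneqq\min_{\pi\in S_j}\sum_{k=1}^jq_{\pi(k)}(u_k)$, so that $T^1=q_1$ and $T^n=T$.
Fix $j\ge2$ and $u\in\K_j$, and define
\begin{align*}
V(s)\coloneqq T^{j-1}(s)-\sum_{k=1}^{j-1}q_j(s_k)=\min_{\pi\in S_{j-1}}\sum_{k=1}^{j-1}(q_{\pi(k)}-q_j)(s_k).
\end{align*}
By distinguishing the position $a$ to which $q_j$ is assigned, we obtain
\begin{align*}
T^j(u)=\sum_{k=1}^jq_j(u_k)+\min_{a\in[j]}V(u_{-a}).
\end{align*}
Each $u_{-a}$ interlaces $u$.
On the other hand, let $s\lhd u$ and let $\pi$ attain the minimum in $V(s)$.
The functions $\chi_k=q_{\pi(k)}-q_j$ are concave because $d_{\pi(k)}\le d_j$.
If $a$ is the index missed by the injection of Lemma \ref{lem:concave}, then
\begin{align*}
V(u_{-a})\le\sum_{k=1}^{j-1}\chi_k(u_{\iota(k)})\le V(s).
\end{align*}
Hence the minimum of $V(u_{-a})$ over $a$ equals the minimum of $V(s)$ over all $s\lhd u$, that is,
\begin{align*}
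T^j(u)=\sum_{k=1}^jq_j(u_k)+\min_{s\lhd u}\bigg\{T^{j-1}(s)-\sum_{k=1}^{j-1}q_j(s_k)\bigg\}.
\end{align*}
Since $s\lhd u$ implies $s\in\K_{j-1}$, we can apply this for $j=n,n-1,\ldots,2$, which gives \eqref{eq:formula}.
\end{proof}

If all $d_i$ are equal, then $W$ is affine in the lower rows.
In that case, \eqref{eq:formula} expresses the classical fact that the successive differences of the row sums map $\mathcal{Z}(t)$ onto the convex hull of the permutations of $t$.
Theorem \ref{thm:formula} shows that the same lifting is exact for quadratic costs with unequal curvatures, provided that the rows are arranged by increasing curvature.

A minimum of separable functions is not submodular in general, but $T$ is.

\begin{corollary}\label{cor:submodular}
The functions $T$ and $\Phi$ are submodular on $\K_n$.
\end{corollary}

\begin{proof}
Let $z\in\mathcal{Z}(s)$ and $z'\in\mathcal{Z}(t)$ attain the minima in \eqref{eq:formula}.
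Inequalities between pairs of elements are preserved by $\wedge$ and $\vee$, so $z\wedge z'\in\mathcal{Z}(s\wedge t)$ and $z\vee z'\in\mathcal{Z}(s\vee t)$.
Since $W$ is separable, we have
\begin{align*}
T(s\wedge t)+T(s\vee t)\le W(z\wedge z')+W(z\vee z')=W(z)+W(z')=T(s)+T(t).
\end{align*}
Adding the separable function $\sum_k\psi_k(t_k)$ preserves this inequality.
\end{proof}

\subsection{Reduction to a Minimum Cut}
The next result requires no assumption on the functions $\psi_k$.

\begin{theorem}\label{thm:cut}
Let $G\subset\R$ be a nonempty finite set.
Given the values of the $\psi_k$ on $G$, a minimizer of $\Phi$ over $\K_n\cap G^n$ is obtained from one minimum cut in a network with $\mathcal{O}(n^2|G|)$ nodes and arcs.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:formula} shows that the minimum in \eqref{eq:formula} is attained by an array whose elements are all elements of $t$.
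It therefore suffices to minimize $W(z)+\sum_k\psi_k(z^n_k)$ over the interlacing arrays with elements in $G=\{r_1<\cdots<r_N\}$.
We write this objective as $\sum_v\phi_v(z_v)$, where $v$ runs over the $n(n+1)/2$ positions of the array.
We replace each infinite value $\phi_v(r_a)$ by a number larger than twice the sum of the absolute values of all the finite ones.
This does not change the minimizers when the minimum is finite, and otherwise every array is a minimizer.

For each $v$ and $2\le a\le N$, introduce a node $(v,a)$ of weight $\phi_v(r_a)-\phi_v(r_{a-1})$.
Draw the arcs $(v,a)\to(v,a-1)$ for $a\ge3$, and the arcs $(v,a)\to(v',a)$ for each of the $n(n-1)$ interlacing inequalities $z_v\le z_{v'}$.
The map $z\mapsto\{(v,a)\mid z_v\ge r_a\}$ is a bijection from the feasible arrays to the closed sets.
The weight of the image of $z$ is $\sum_v\phi_v(z_v)-\sum_v\phi_v(r_1)$, so a closed set of minimum weight gives a minimizer.
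\end{proof}

A geometric grid yields an approximation scheme.
It covers the sorted $\ell_q$, log-sum, MCP, and SCAD penalties with nonnegative weights in any order and with any step size.

\begin{corollary}\label{cor:approximation}
Suppose that each $\psi_k$ is nondecreasing on $[0,\infty)$, and let $0<\varepsilon\le1$ and $\delta>0$.
By solving one minimum cut problem of size $\mathcal{O}\big(n^3\varepsilon^{-1}\log(2+\|x\|_\infty/\delta)\big)$ and one assignment problem, we obtain $\hat y$ such that
\begin{align*}
F(\hat y)\le g(y)+\frac{(1+\varepsilon)^2}{2}\|y-x\|_D^2+\frac{\delta^2}{2}\sum_{i=1}^nd_i
\end{align*}
for all $y\in\R^n$.
\end{corollary}

\begin{proof}
We obtain $\hat y$ from Theorem \ref{thm:cut} and Lemma \ref{lem:reduction} with
\begin{align*}
G=\big\{(|x_i|-\delta(1+\varepsilon)^a)_+\mid i\in[n],\ a=0,1,2,\ldots\big\},
\end{align*}
which has $\mathcal{O}\big(n\varepsilon^{-1}\log(2+\|x\|_\infty/\delta)\big)$ elements.
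Given $y$, let $a_i\ge0$ be the smallest integer with $\delta(1+\varepsilon)^{a_i}\ge|x_i-y_i|$, and set $u_i=(|x_i|-\delta(1+\varepsilon)^{a_i})_+\in G$.
Then
\begin{align*}
u_i\le|y_i|,\qquad 0\le|x_i|-u_i\le\max\{\delta,(1+\varepsilon)|x_i-y_i|\}.
\end{align*}
The first inequality implies $|u|^\downarrow\le|y|^\downarrow$ and hence $g(u)\le g(y)$.
The claim follows from the second inequality and $F(\hat y)\le\Phi(|u|^\downarrow)\le g(u)+\sum_iq_i(u_i)$.
\end{proof}

\section{Exact calculation of scaled proximal mappings}\label{sec:exact}
Theorem \ref{thm:cut} alone does not give an exact polynomial-time algorithm.
Even for the sorted $\ell_1$ penalty, the common magnitude of a group of tied variables depends on which variables belong to the group, so there are exponentially many candidate values.
We therefore refine the grid repeatedly and prove that only polynomially many of its points need to be kept.

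Throughout this section, we assume that
\begin{align}\label{eq:assumption}
\psi_k(r)=\min\{\psi_{k,p}(r)\mid p\in[P_k],\ r\in J_{k,p}\},\qquad d_1+\psi_{k,p}''>0,
\end{align}
where the $\psi_{k,p}$ are polynomials of degree at most two and the $J_{k,p}\subset[0,\infty)$ are nonempty closed intervals with $\sup J_{k,p}\le\min J_{k,p+1}$.
The intervals may be singletons, and the last one may be unbounded.
The input consists of $x$, $D$, the coefficients, and the endpoints.
The inequality in \eqref{eq:assumption} is automatic for piecewise linear functions.
For the sorted MCP, whose second derivatives are $-1/\gamma$ and $0$, it reads $d_1>1/\gamma$, the diagonal analogue of the step size condition in \cite[Proposition III.1]{gagneux}.
It does not make \eqref{problem:prox} convex in general.

Let $P\coloneqq\sum_kP_k$, and let $E$ be the set of all finite endpoints of the intervals.
A label is a triple $\ell=(i,k,p)$, which means that variable $i$ has rank $k$ and uses piece $p$.
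For each of the $nP$ labels, we write
\begin{align*}
J_\ell\coloneqq J_{k,p},\qquad\varphi_\ell(r)\coloneqq q_i(r)+\psi_{k,p}(r)=\frac{c_\ell}{2}r^2-b_\ell r+a_\ell,
\end{align*}
where $c_\ell>0$.
A configuration is a list $\omega=(\ell_1,\ldots,\ell_n)$ of labels of the form $\ell_k=(\pi(k),k,p_k)$ with $\pi\in S_n$.
We associate with it
\begin{align*}
C_\omega\coloneqq\{t\in\K_n\mid t_k\in J_{\ell_k},\ k\in[n]\},\qquad\Phi_\omega(t)\coloneqq\sum_{k=1}^n\varphi_{\ell_k}(t_k),
\end{align*}
and consider only configurations with $C_\omega\neq\emptyset$.
For $t\in\K_n$, the value $\Phi(t)$ is the minimum of $\Phi_\omega(t)$ over all $\omega$ with $t\in C_\omega$.
Let $t^\omega$ be the unique minimizer of $\Phi_\omega$ over $C_\omega$.
The optimal value of \eqref{problem:prox} is then $\Phi^*\coloneqq\min_\omega\Phi_\omega(t^\omega)$, and the first-order optimality of $t^\omega$ gives
\begin{align}\label{eq:growth}
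\Phi_\omega(t)\ge\Phi^*+\frac12\sum_{k=1}^nc_{\ell_k}(t_k-t^\omega_k)^2\qquad(t\in C_\omega).
\end{align}

We first determine the cost of rounding $t^\omega$ to a grid.

\begin{lemma}\label{lem:rounding}
Each element of $t^\omega$ belongs to $E$ or equals $\sum_{k\in B}b_{\ell_k}/\sum_{k\in B}c_{\ell_k}$ for some nonempty $B\subset[n]$.
Moreover, let $G\supset E$ be finite and $\hat t_k$ be the point of $G$ nearest to $t^\omega_k$, with ties broken downward.
Then $\hat t\in C_\omega$ and
\begin{align*}
\Phi_\omega(\hat t)=\Phi_\omega(t^\omega)+\frac12\sum_{k=1}^nc_{\ell_k}\dist(t^\omega_k,G)^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $r\notin E$ be an element of $t^\omega$ and $B=\{k\mid t^\omega_k=r\}$.
The elements indexed by $B$ can be shifted together by a small amount in either direction without leaving $C_\omega$.
Hence $\sum_{k\in B}\varphi_{\ell_k}'(r)=0$, which proves the first claim.

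Rounding is a nondecreasing map that fixes $E$, so $\hat t\in C_\omega$.
It does not move the elements of $t^\omega$ that lie in $E$, and it moves all the elements of each group $B$ above by the same amount.
Thus the linear term in the expansion of $\Phi_\omega(\hat t)$ around $t^\omega$ vanishes.
\end{proof}

Two bounds follow from the first claim.
Let $R$ be the largest of $1$, the elements of $E$, and the ratios $b_\ell/c_\ell$.
Then $t^\omega\in[0,R]^n$.
Let $\Gamma\ge n\max_\ell c_\ell$ be a common denominator of all $c_\ell/2$, $b_\ell$, $a_\ell$, and the elements of $E$, chosen with polynomial bit length.
Each $t^\omega_k$ has denominator at most $\Gamma^2$, so $\Phi_\omega(t^\omega)$ has denominator at most $\Gamma^{5n}$.
With $\eta\coloneqq\Gamma^{-10n}$, we conclude that
\begin{align}\label{eq:separation}
\Phi_\omega(t^\omega)<\Phi^*+\eta\quad\Longrightarrow\quad\Phi_\omega(t^\omega)=\Phi^*.
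\end{align}

For a finite set $G$, a label $\ell=(i,k,p)$, and $r\in G\cap J_\ell$, we define
\begin{align*}
M_\ell(r)\coloneqq\min_{\omega,\,t}\{\Phi_\omega(t)\mid\ell_k=\ell,\ t\in C_\omega\cap G^n,\ t_k=r\}.
\end{align*}
Let $T^{-i}$ be defined like $T$ from the $n-1$ functions $q_j$, $j\ne i$, with $T^{-i}=0$ if $n=1$.
Then
\begin{align}\label{eq:marginal}
M_\ell(r)=\varphi_\ell(r)+\min_{t\in\K_n\cap G^n,\ t_k=r}\Psi(t),\qquad\Psi(t)\coloneqq T^{-i}(t_{-k})+\sum_{j\ne k}\psi_j(t_j).
\end{align}
The constraints say that $t_{-k}\in\K_{n-1}\cap G^{n-1}$, $t_j\ge r$ for $j<k$, and $t_j\le r$ for $j>k$.
The bounds can be absorbed into the functions $\psi_j$.
By Theorem \ref{thm:cut}, one minimum cut and one assignment problem therefore give $M_\ell(r)$ and, if it is finite, a configuration attaining it.

Although there are exponentially many configurations, the points at which $M_\ell$ is nearly optimal lie in a few short intervals.

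\begin{lemma}\label{lem:cover}
For any finite set $G$, label $\ell$, and $\Delta>0$, the set $\{r\in G\cap J_\ell\mid M_\ell(r)\le\Phi^*+\Delta\}$ is covered by at most $Pn^5$ intervals of radius $\sqrt{2\Delta/c_\ell}$.
\end{lemma}

\begin{proof}
Let $\ell=(i,k,p)$, and let $r_1<\cdots<r_m$ be the elements of the set.
We first choose minimizers $t^1\le\cdots\le t^m$ in \eqref{eq:marginal} for $r=r_1,\ldots,r_m$.
The choice of $t^1$ is arbitrary.
Given $t^a$, take any minimizer $u$ for $r_{a+1}$.
Then $u\wedge t^a$ is feasible for $r_a$, and $u\vee t^a$ is feasible for $r_{a+1}$.
The function $\Psi$ is finite at these four points and is submodular by Corollary \ref{cor:submodular}, so
\begin{align*}
\Psi(u\vee t^a)\le\Psi(u)+\Psi(t^a)-\Psi(u\wedge t^a)\le\Psi(u).
\end{align*}
We can thus set $t^{a+1}=u\vee t^a$.

By Lemma \ref{lem:chain} in Appendix \ref{sec:lemma}, at most $n^5$ permutations suffice to attain $T^{-i}(t^a_{-k})$ for all $a$.
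For $j\neq k$, let $p_j^a$ be the smallest index of a piece attaining $\psi_j(t^a_j)$ in \eqref{eq:assumption}.
Since the intervals are ordered, $p_j^a$ is nondecreasing in $a$, and the vector $(p_j^a)_{j\ne k}$ takes at most $1+\sum_{j\ne k}(P_j-1)\le P$ values.
Hence there is a set of at most $Pn^5$ configurations with $\ell_k=\ell$ such that, for every $a$, one of them satisfies $t^a\in C_\omega$ and $\Phi_\omega(t^a)=M_\ell(r_a)$.
For this configuration, \eqref{eq:growth} gives $c_\ell(r_a-t^\omega_k)^2\le2\Delta$.
The intervals centered at the numbers $t^\omega_k$ form the required cover.
\end{proof}

The exact method is stated as Algorithm \ref{alg:exact}.
Each label has its own mesh size $h_\ell$, so the size of the grid does not depend on the ratio $d_n/d_1$.

\begin{algorithm}[H]
\caption{Exact solution of the problem \eqref{problem:prox} under the assumption \eqref{eq:assumption}}
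\label{alg:exact}
\begin{algorithmic}
\STATE Set $G=E$ and $\varepsilon=4R^2\max_\ell c_\ell$.
\STATE For each label $\ell$, let $h_\ell$ be the integer power of $2$ with $\varepsilon/4<c_\ell h_\ell^2\le\varepsilon$.
\REPEAT
\STATE Compute $M_\ell(r)$ for all labels $\ell$ and all $r\in G\cap J_\ell$.
\STATE Let $U$ be the smallest of these values and $\overline\omega$ be a configuration attaining it.
\STATE Set $Z_\ell=\{r\in G\cap J_\ell\mid M_\ell(r)\le U+n\varepsilon/2\}$ for each $\ell$.
\STATE Set $G\leftarrow E\cup\bigcup_\ell\{r\in h_\ell\mathbb{Z}\mid\dist(r,Z_\ell)\le2h_\ell\}$.
\STATE Set $\varepsilon\leftarrow\varepsilon/4$, and $h_\ell\leftarrow h_\ell/2$ for each $\ell$.
\UNTIL{$2n\varepsilon<\eta$.}
\STATE Compute $t^{\overline\omega}$ and return the corresponding vector $y$ of Lemma \ref{lem:reduction}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
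Under the assumption \eqref{eq:assumption}, Algorithm \ref{alg:exact} returns an element of $\prox_g^D(x)$ in time polynomial in the bit length of the input.
In particular, this holds for the sorted $\ell_1$ penalty with arbitrary rational weights and any rational positive definite diagonal matrix $D$.
\end{theorem}

\begin{proof}
The relations $G\supset E$ and $\varepsilon/4<c_\ell h_\ell^2\le\varepsilon$ hold in every iteration.
Fix a configuration $\omega=(\ell_1,\ldots,\ell_n)$ with $\Phi_\omega(t^\omega)=\Phi^*$.
We claim that, at the start of every iteration,
\begin{align}\label{eq:invariant}
\dist(t^\omega_k,G)\le h_{\ell_k}\qquad(k\in[n]).
\end{align}
Initially, this holds because $t^\omega_k$ and the nonempty set $E$ lie in $[0,R]$, while $h_\ell>R$.
Suppose that it holds at the start of some iteration.
The point $\hat t$ of Lemma \ref{lem:rounding} then satisfies $M_{\ell_k}(\hat t_k)\le\Phi_\omega(\hat t)\le\Phi^*+n\varepsilon/2$ for all $k$.
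It follows that
\begin{align}\label{eq:value}
\Phi^*\le U\le\Phi^*+\frac{n\varepsilon}{2}
\end{align}
and $\hat t_k\in Z_{\ell_k}$.
A multiple of $h_{\ell_k}$ nearest to $t^\omega_k$ is within $h_{\ell_k}/2$ of $t^\omega_k$ and within $3h_{\ell_k}/2$ of $\hat t_k$.
It therefore belongs to the new grid, and \eqref{eq:invariant} holds after the mesh sizes are halved.

In the last iteration, the value of $\varepsilon$ before the update satisfies $n\varepsilon/2<\eta$.
We obtain $\Phi_{\overline\omega}(t^{\overline\omega})\le U<\Phi^*+\eta$ from \eqref{eq:value}.
By \eqref{eq:separation} and Lemma \ref{lem:reduction}, the output is a global minimizer of $F$.

It remains to bound the running time.
The number of iterations is polynomial, because $\eta$ and the initial $\varepsilon$ have polynomial bit length.
By \eqref{eq:value} and Lemma \ref{lem:cover} with $\Delta=n\varepsilon$, each $Z_\ell$ is covered by $Pn^5$ intervals of radius $\sqrt{2n\varepsilon/c_\ell}<\sqrt{8n}\,h_\ell$.
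Consequently, every grid satisfies
\begin{align*}
|G|\le2P+nP\cdot Pn^5\big(2\sqrt{8n}+5\big).
\end{align*}
Every grid point outside $E$ is a multiple of one of the mesh sizes, and its absolute value is at most $R$ plus four times the largest initial mesh size.
All grid points therefore have polynomial bit length.
Each iteration consists of at most $nP|G|$ minimum cut and assignment problems of polynomial size, and $t^{\overline\omega}$ is the solution of a convex quadratic program.
\end{proof}

Because the weights are arbitrary, the theorem also solves weighted $k$-means clustering on the line with clusters of equal cardinality.
The number of clusters is part of the input, and the clusters are not required to be intervals.
A different weighted variant, in which points may be excluded, was recently solved by Yu and Jin \cite{yu}.

\begin{corollary}\label{cor:clustering}
Given rational points $x_i$, rational weights $d_i>0$, and a divisor $\nu$ of $n$, a partition of $[n]$ into sets $S$ of size $\nu$ minimizing $\sum_S\min_{r\in\R}\sum_{i\in S}d_i(x_i-r)^2$ can be found in polynomial time.
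\end{corollary}

\begin{proof}
After a translation, we have $0<x_i\le X\coloneqq\max_jx_j$.
Take $\Lambda=1+X\sum_id_i$ and the sorted $\ell_1$ penalty
\begin{align*}
g(y)=\Lambda\sum_{j=1}^{n/\nu}\Big(|y|^\downarrow_{(j-1)\nu+1}-|y|^\downarrow_{j\nu}\Big).
\end{align*}
Replacing every $y_i$ by $\min\{|y_i|,X\}$ does not increase $g$, and it reduces the distance to $x$ if it changes $y$.
Thus any minimizer $y$ of $F$ lies in $[0,X]^n$.
Lowering each of the $n/\nu$ groups of consecutive ranks to its smallest value makes $g$ zero and increases the quadratic term by at most $(X\sum_id_i)g(y)/\Lambda$.
Hence $g(y)=0$.
The nonnegative zeros of $g$ are exactly the nonnegative vectors that are constant on each set of some partition into sets of size $\nu$.
The groups of ranks of $y$ therefore form an optimal partition, and Theorem \ref{thm:exact} computes $y$.
\end{proof}

\section{Hardness for nearly diagonal metrics}\label{sec:hard}
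The convergence rate in \cite{yagishita} favors the PDNM when the Hessian is close to a diagonal matrix.
One might then wish to keep a few small off-diagonal elements in the metric.
For sorted penalties, one such element per row already makes the subproblem intractable.

\begin{theorem}\label{thm:hard}
Fix a rational $\theta\in(0,1)$.
For even $n$, let $H$ be the block diagonal matrix all of whose blocks are $\big(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\big)$.
Computing an element of $\prox_g^H(x)$ for the sorted $\ell_1$ penalty is strongly NP-hard, even if $0<w_1\le\cdots\le w_n$.
\end{theorem}

\begin{proof}
The following problem is strongly NP-complete \cite[Problem SP17]{garey}: given positive integers $\alpha_j,\beta_j,\tau_j$ for $j\in[m]$, decide whether the $\alpha$'s and $\beta$'s can be reordered so that $\alpha_j+\beta_j=\tau_j$ for all $j$.
Let $L$ be three times the largest of these integers, and add $L$ to every $\beta_j$ and $\tau_j$.
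Now every $\tau_j$ lies in $(L,2L)$, two $\alpha$'s sum to less than $L$, and two $\beta$'s sum to more than $2L$.
Let $n=2m$, and let $w_1\le\cdots\le w_n$ list the $\alpha$'s and $\beta$'s.
The answer is affirmative if and only if some rearrangement $v$ of $w$ satisfies $v_{2j-1}+v_{2j}=\tau_j$ for all $j$.

With $\mu=\theta/(1-\theta^2)$, each block of $H^{-1}$ equals $\frac{1}{1-\theta}\big(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\big)-\mu\big(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\big)$.
We set
\begin{align*}
x_{2j-1}=x_{2j}=X-\mu\tau_j,\qquad X=\frac{w_n}{1-\theta}+\mu\max_j\tau_j,
\end{align*}
so that $x-H^{-1}v\ge0$ for every rearrangement $v$ of $w$.
This point minimizes $v^\top y+\frac12\|y-x\|_H^2$.
Since $\sum_iv_i|y_i|\ge v^\top y$ with equality for $y\ge0$, we have
\begin{align*}
\min_y\bigg\{\sum_{i=1}^nv_i|y_i|+\frac12\|y-x\|_H^2\bigg\}=v^\top x-\frac12v^\top H^{-1}v=C+\frac{\mu}{2}\sum_{j=1}^m(v_{2j-1}+v_{2j}-\tau_j)^2,
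\end{align*}
where $C=X\sum_kw_k-\frac{1}{2(1-\theta)}\sum_kw_k^2-\frac\mu2\sum_j\tau_j^2$ does not depend on $v$.
The rearrangement inequality gives $g(y)=\min_v\sum_iv_i|y_i|$.
Thus the minimum of $g+\frac12\|\cdot-x\|_H^2$ equals $C$ exactly when the answer is affirmative.
For fixed $\theta$, all numerators and denominators in this construction are polynomially bounded in $m$ and the given integers.
\end{proof}

An elementary reduction also shows that the form of $g$ in \eqref{problem:prox} cannot be replaced by permutation invariance together with an easy ordinary proximal mapping.

\begin{remark}\label{rem:simplex}
Let $g$ be the indicator function of the set of nonnegative vectors with sum $1$ and at most $K$ nonzero elements.
Its ordinary proximal mapping is computed by a greedy method \cite{kyrillidis}, but computing its diagonal scaled proximal mapping is NP-hard.
\end{remark}

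\begin{proof}
Given positive integers $\alpha_1,\ldots,\alpha_n,\tau$, set $x_i=\alpha_i/\tau$ and $d_i=2/x_i^2$.
Each zero element of $y$ contributes $1$ to $\frac12\|y-x\|_D^2$.
The optimal value is therefore at least $n-K$, with equality if and only if $K$ of the $\alpha_i$ sum to $\tau$.
Trying all $K\in[n]$ decides the subset sum problem, which is NP-complete \cite{garey}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
We have shown that the tractability of the trimmed $\ell_1$ norm under diagonal metrics is shared by all piecewise linear sorted penalties, and up to any prescribed accuracy by all nondecreasing ones.
The interlacing formula takes over the role that sorting plays for scalar metrics.
The polynomial bound for Algorithm \ref{alg:exact} has a high degree, so Theorem \ref{thm:exact} should be read as a complexity result.
The single minimum cut of Theorem \ref{thm:cut} is the more likely basis for an implementation, but we have not tested it numerically.
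We do not know whether there is a strongly polynomial algorithm for the sorted $\ell_1$ penalty, or whether the inequality in \eqref{eq:assumption} can be dropped from the exact result.

\appendix

\section{Lemma}\label{sec:lemma}
The proof of Lemma \ref{lem:cover} used the fact that few permutations are needed along a monotone sequence.

\begin{lemma}\label{lem:chain}
Let $t^1\le\cdots\le t^m$ be points of $\K_n$.
Then there exist permutations $\pi^1,\ldots,\pi^m$, at most $n^5$ of which are distinct, such that $\pi^a$ is optimal at $t^a$ for every $a$.
\end{lemma}

\begin{proof}
If the claim holds for a convergent sequence of data $(d,t^1,\ldots,t^m)$, then it holds for the limit.
Indeed, the list $(\pi^1,\ldots,\pi^m)$ is constant along a subsequence, and optimality is preserved by continuity.
We may therefore perturb the data.
We assume that the $d_i$ are distinct and, after adding a small positive multiple of $a-k$ to $t^a_k$, that $t^a_k$ is strictly increasing in $a$ and strictly decreasing in $k$.

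Between $t^a$ and $t^{a+1}$, insert the points
\begin{align*}
(t^{a+1}_1,\ldots,t^{a+1}_k,t^a_{k+1},\ldots,t^a_n),\qquad k=1,\ldots,n-1.
\end{align*}
Every point of the extended sequence has strictly decreasing elements, and each step raises one element.
The differences $q_i'-q_j'$, $i<j$, have at most $\binom n2$ roots in total.
We call the open intervals into which these roots divide $\R$ windows.
On each window, the derivatives $q_1',\ldots,q_n'$ are in a fixed strict order.
For $\pi\ne\pi'$, the polynomial $T_\pi-T_{\pi'}$ is nonzero.
After a further generic perturbation of the numbers $t^a_k$, each of them lies in a window, and the optimal permutation is unique at every point of the extended sequence.

Consider a step from $u$ to $v$ that raises the $b$-th element within one window.
Let $\pi$ and $\sigma$ be optimal at $u$ and $v$, respectively.
We claim that
\begin{align}\label{eq:slope}
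q_{\sigma(k)}'\le q_{\pi(k)}'\quad\mbox{on the window containing }u_k
\end{align}
for every $k$.
Suppose first that $k\ne b$, and let $e_k$ be the $k$-th unit vector.
For small $\delta>0$, Corollary \ref{cor:submodular} applied to $u+\delta e_k$ and $v$ gives
\begin{align*}
T(v+\delta e_k)-T(v)\le T(u+\delta e_k)-T(u).
\end{align*}
By uniqueness, $T=T_\pi$ near $u$ and $T=T_\sigma$ near $v$.
Since $v_k=u_k$, dividing by $\delta$ and letting $\delta\to0$ yield $q_{\sigma(k)}'(u_k)\le q_{\pi(k)}'(u_k)$, which implies \eqref{eq:slope}.
For $k=b$, adding $T_\pi(u)\le T_\sigma(u)$ and $T_\sigma(v)\le T_\pi(v)$ gives
\begin{align*}
q_{\sigma(b)}(v_b)-q_{\sigma(b)}(u_b)\le q_{\pi(b)}(v_b)-q_{\pi(b)}(u_b).
\end{align*}
As $[u_b,v_b]$ lies in one window, \eqref{eq:slope} follows again.

Now cut the extended sequence at every step in which the raised element changes its window.
Each element does so at most $\binom n2$ times, so there are at most $1+n\binom n2\le n^3$ segments.
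Within a segment, let $\rho_k\in[n]$ be the position of $q_{\pi(k)}'$ in the increasing order of the derivatives on the window of the $k$-th element, where $\pi$ is the current optimal permutation.
By \eqref{eq:slope}, no $\rho_k$ increases, and at least one decreases whenever $\pi$ changes.
Since $n\le\sum_k\rho_k\le n^2$, each segment uses at most $n^2$ permutations, and the whole sequence uses at most $n^5$.
\end{proof}

\end{document}
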